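# Pricing to Loyal Customers: Recognizing Visitors Who Do Not Buy Improves the Minimax Regret Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller has $nx$ units to sell over a period of length $n$, and at each moment posts one public price. Demand comes from $m$ loyal, non-strategic customers with fixed unknown valuations, who visit at the same unknown Poisson rate. In aggregate this is the arrival-rate and purchase-probability model of Avramidis (2020), with no regularity imposed on the purchase probability. For $n^{1/2+\gamma}\le m\le n$ and any fixed $\gamma>0$, we determine how the minimax regret depends on which visitors the seller can recognize. With anonymous arrival and sale data, it is $\Omega(n^{2/3})$. If buyers are recognized, it is $\Theta((mn)^{1/3})$, whether or not the other arrivals are counted. If visitors who do not buy are recognized too, it is $\Theta((mn/\log n)^{1/3})$. Arrival data can therefore improve the convergence rate, without any personalized pricing. When all visitors are recognized, a second policy has regret $O(\sqrt{n\log n}+(mn\log^2 n)^{1/3})$ for every $m\le n$. It allows unequal visit rates with finite inventory, and arbitrary visit sequences with unlimited inventory.

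**Keywords** dynamic pricing · arrival data · minimax regret · interval censoring · exploration-exploitation

**Mathematics Subject Classification** 90B05 · 93E35 · 62G20 · 62L10

## 1 Introduction

### 1.1 Background

A seller who does not know demand must learn it while selling. An online store can learn from its sales, and also from the visitors who saw the price and left. What is this second kind of information worth?

Avramidis (2020) studies the question in a model with finite inventory, an unknown arrival rate $\lambda$, and an unknown purchase probability $q(p)$ at price $p$. He proves that counting arrivals makes demand estimation more efficient by a constant factor. His experiments suggest that it also lowers the regret while leaving the convergence rate unchanged. This raises the question of whether arrival data can improve the rate.

He also remarks that a price-independent arrival rate is plausible when customers are loyal. Loyal customers come back, and a visit log can show that two visits were made by the same person. We make this part of the model. The price is still posted before the visitor is known, so identities serve only for learning.

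They help in two ways. First, a customer who has accepted a high price will accept a lower one. To test the lower price, it suffices to count sales to the remaining customers, and this count has a smaller variance. Second, a refusal and a purchase at nearby prices place a valuation in a short interval. Only a seller who recognizes non-buyers sees such pairs. We find the exact order of both effects.

### 1.2 Overview of the Main Contributions

Regret is the expected revenue lost relative to the full-information deterministic relaxation. For $m$ customers with equal visit rates, arbitrary fixed valuations, and $n^{1/2+\gamma}\le m\le n$, Theorems 1 and 2 give the following.

| What the seller records | Minimax regret |
|---|---|
| Arrivals and sales, anonymously | $\Omega(n^{2/3})$ |
| Buyers' identities, with or without the times of the other arrivals | $\Theta((mn)^{1/3})$ |
| The identities of all visitors | $\Theta((mn/\log n)^{1/3})$ |

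1. Recognizing customers changes the regret exponent. For $m=n^\alpha$ with $1/2<\alpha\le1$, the exponent is $(1+\alpha)/3$.
2. Once buyers are recognized, counting the non-buyers does not change the order. Recognizing them reduces it by the factor $(\log n)^{1/3}$. This holds even for $m=n$, where each customer makes a bounded expected number of visits.
3. The upper bounds hold with finite inventory and an unknown arrival rate. They need no smoothness or concavity.
4. When all visitors are recognized, the same exponent is attained under unequal visit rates. With unlimited inventory, it is attained against the best fixed price under arbitrarily time-varying traffic (Theorem 3).

### 1.3 Related Literature

For non-parametric pricing with finite inventory, Besbes and Zeevi (2009) and Avramidis (2020) give regret bounds of order $n^{3/4}$, up to logarithms. Wang et al. (2014) and Lei et al. (2014) reach the exponent $1/2$ under smoothness and concavity. Without shape restrictions the exponent is $2/3$: see Kleinberg and Leighton (2003) for unlimited inventory, and Babaioff et al. (2015) and Badanidiyuru et al. (2018) for limited inventory. Cesa-Bianchi et al. (2019) treat a small number of distinct valuations. Customers are anonymous in all these works.

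Dai et al. (2026) obtain the exponent $1/2$ for general valuations and unlimited inventory by offering menus of two lotteries. They exploit the small variance of the event that a valuation lies in a short interval. We use the same fact. Our seller, however, offers one price and must rely on chance return visits.

Our logarithmic gain has a precedent in statistics. In interval censoring with two inspection times that may be close together, a distribution function can be estimated at a point at rate $(n\log n)^{-1/3}$ (Groeneboom and Wellner 1992; Birgé 1999). Our weighting of comparisons by inverse distance follows the idea of Birgé's estimator. In pricing, the design is adaptive, each observation costs revenue and inventory, and all prices must be searched without losing the logarithm to a union bound.

Our inventory step is a level method in the sense of Lemaréchal et al. (1995). The lower bounds start from the nearly flat revenue curves of Kleinberg and Leighton (2003). Theorem 3 combines known tools: the halving algorithm (Littlestone 1988), log-barrier regularization with predicted rewards (Wei and Luo 2018), a hybrid regularizer (Bubeck et al. 2018), and dual descent (Balseiro et al. 2023).

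*The Remainder of this Paper.* Section 2 gives the model and Section 3 the policy. Section 4 analyzes estimation, and Section 5 bounds the regret. Section 6 concludes. Section 7 proves three supporting lemmas.

## 2 Problem Formulation and Background

*Model of Demand.* The selling period is $[0,n]$, and at most $nx$ units may be sold. The price $p_t$ lies in $[0,1]\cup\{p_\infty\}$, where nobody buys at $p_\infty$. We fix $x,\underline\lambda\in(0,1]$ and $\gamma\in(0,1/2]$.

**Assumption 1** *There are $m$ customers, where $n^{1/2+\gamma}\le m\le n$. They visit according to independent Poisson processes of rate $\lambda/m$, where $\underline\lambda\le\lambda\le1$. Customer $i$ has a valuation $v_i\in[0,1]$, and buys one unit on each visit at which $p_t\le v_i$. The seller knows $n,m,x,\underline\lambda,\gamma$, but neither $\lambda$ nor the valuations.*

Thus arrivals have rate $\lambda$, the purchase probability is $q(p)=|\{i:v_i\ge p\}|/m$, and the demand function is $\Lambda(p)=\lambda q(p)$.

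*Seller's Information.* We compare four records.

- N: the times of arrivals and of sales.
- S: the time of each sale and the identity of the buyer.
- S⁺: record S, together with the times of all arrivals.
- AS: the time, identity and purchase decision of each arrival.

A policy may randomize. The price $p_t$ depends only on its randomization and on the record strictly before time $t$.

*Full-Information Deterministic Relaxation.* Let $J^D$ be the supremum of $\int_0^n p_t\Lambda(p_t)\,dt$ over price paths with $\int_0^n\Lambda(p_t)\,dt\le nx$. The *regret* of a policy is $J^D$ minus its expected revenue. For a record I, let $\mathcal R_{\rm I}(n,m)$ be the infimum over policies of the supremum of the regret over $\lambda$ and the valuations. Weak duality gives
$$J^D\le nV,\qquad V:=\min_{0\le\mu\le1}\psi(\mu),\qquad \psi(\mu):=\mu x+\max_{0\le p\le1}(p-\mu)\Lambda(p).\tag{1}$$

*Notation.* We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $x,\underline\lambda,\gamma$. We take $n$ sufficiently large throughout. For a set $S$ of customers, put $\nu(f;S)=(\lambda/m)\sum_{i\in S}f_i$ and $\nu(S)=\nu(1;S)$.

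Let $\Gamma=\log n$ for record AS, and $\Gamma=1$ otherwise. Put
$$\varepsilon=C_0\Big(\frac m{n^2\Gamma}\Big)^{1/3},\quad R=\sqrt{\frac m{\varepsilon\Gamma}}=C_0^{-3/2}n\varepsilon,\quad \kappa=\frac\gamma4,\quad L=\lceil\log^2n\rceil,\quad G=2L^2.$$
The constant $C_0\ge1$ is chosen in the proof of Theorem 1. Implied constants do not depend on it, although the required size of $n$ may. Assumption 1 gives
$$m\varepsilon\ge n^\gamma,\qquad R\varepsilon\ge n^{\gamma/2},\qquad n^{-1/2}\le\varepsilon\le C_0n^{-1/3}.\tag{2}$$
Hence every term of size $(\log n)^{O(1)}(1/\varepsilon+\sqrt m)$ is at most $R\varepsilon^\kappa$. We call such terms *negligible*.

An event holds *with overwhelming probability* (w.o.p.) if, given the past, it fails with probability $\exp(-\Omega(\log^2n))$. We use polynomially many such events. When bounding expected costs, we stop at the end of the first step in which one fails, and count later quantities as zero.

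## 3 Estimation and Pricing Methods

The policy reduces pricing to searches of the following kind. We are given a closed interval $J\subset(0,1]$ of *levels* and a decreasing map $p:J\to[0,1]$. The level $y$ is a target demand rate for the price $p(y)$. Put
$$F(y)=\Lambda(p(y)),\qquad D(y)=F(y)-y.$$
The function $F$ is nondecreasing. We seek a level whose target is nearly met. To *post* $y$ means to post $p(y)$. At resolution $\delta>0$, the *cost* of posting $y$ is $\delta+|D(y)|$ per unit of time.

Demand is estimated by weighted sale counts. A *gauge* is a triple $(b,\omega,h)$, consisting of an offset $b$, customer weights $\omega_i$, and a scale $h>0$. Let $\mathcal B$ be the set of customers who accept $p(y)$, and let $\sigma=\delta+D(y)^+$. The gauge is *valid at $y$* if
$$|b+\nu(\omega;\mathcal B)-F(y)|\le\sigma/20,\qquad \nu(\omega^2;\mathcal B)\le h\sigma,\qquad 0\le\omega_i\le h.\tag{3}$$
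The smaller $h$ is, the cheaper it is to test a level.

**Method T$(y,\delta,\beta)$** (trial with a given gauge, where $1\le\beta\le L$). Draw $Q=L$ with probability $1/L$, and set $Q=\beta$ otherwise. Post $y$. Let $X_t$ be $(b-y)t$ plus the sum of the buyers' weights over the sales in the first $t$ time units. Stop at the first of these events:

- *reject*: $X_t\le-2\delta t-Qh$;
- *exit*: $X_t\ge\delta t+Lh$;
- *accept*: $t=Lh/\delta$.

Next suppose that $J$ has length less than $K\delta$, and let $\bar y=\max J$. The *grid levels* are the points $\bar y-k\delta$ in $J$, for $k=0,1,\dots$. The *windows* are
$$W_j=J\cap\big(\bar y-jG\delta,\ \bar y-(j-1)G\delta\big],\qquad 1\le j\le\lceil K/G\rceil.$$
Prices increase with $j$. Some windows are *live*, and each of these has an *anchor* $y_j\in W_j$. Let $j_1$ be the smallest live index, and let $[l]$ be the largest live index not exceeding $l$.

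**Method G$(K,\delta)$** (a gauge for each live window). Put $\Gamma'=\Gamma$ if $K\ge1/(\varepsilon\log^2n)$, and $\Gamma'=1$ otherwise. Put $\tau=(G/\delta)\sqrt{m/(K\Gamma')}$.

*Step 1. Survey.* For each $l=j_1,\dots,2\lceil K/G\rceil$, post $y_{[l]}$ for time $\tau$, and call this period *slot* $l$. For live $j$, let $S_j$ be the set of customers who bought in some slot $l$ with $[l]>j$.

*Step 2. Gauges from purchases.* Post $y_{j_1}$ for time $L/\delta^2$, and let $b_j$ be the observed rate of sales to $S_j$. Give window $j$ the gauge
$$b=b_j,\qquad \omega_i=\mathbb 1[i\notin S_j],\qquad h=(y_j-b_j)^+/\delta+G+1.\tag{4}$$

*Step 3. Gauges from refusals* (only if $\Gamma'>1$). Let $\hat\lambda$ be the arrival rate observed in Step 2, and put $\hat\phi=1-\exp(-\hat\lambda\tau/m)$. Post each anchor $y_j$ for time $Lh/\delta$, with $h$ from (4). Let $\hat F(y_j)$ be $b_j$ plus the observed rate of sales to customers outside $S_j$.

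Put $d_0=\lceil\log n\rceil$, $d_1=\lceil n^{\gamma/4}\rceil$ and $H=\sum_{d=d_0}^{d_1}1/d$. Call a live index $j$ *regular* if $(j,j+d_0]$ contains a live index. For regular $j$, replace (4) by
$$b=\sum_{d=d_0}^{d_1}\frac{\hat F(y_{[j+d]})}{Hd},\qquad \omega_i=\sum_{d=d_0}^{d_1}\frac{\mathbb 1[i\text{ visited and refused in slot }j+d]}{\hat\phi Hd},\qquad h=\frac{10G}{\hat\phi H}.\tag{5}$$

**Method Search$(J,p,K,\delta)$.** Here $K=2^{s_*}$, and we require
$$\operatorname{length}(J)<K\delta\le8,\qquad K\le128/\varepsilon,\qquad \delta\ge\varepsilon/32.\tag{6}$$
Stage $s=0,\dots,s_*$ works at resolution $\delta_s=2^{s_*-s}\delta$, with $\beta_s=20(s_*-s+3)$. The halves of its windows are the windows of the next stage.

*Step 1. Gauges.* At stage 0, the single window is live and has the gauge $(0,1,1+1/\delta_0)$. At a later stage, return nothing if no window is live, and otherwise run G$(2^s,\delta_s)$.

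*Step 2. Trials.* In each half of each live window, apply T$(y,\delta_s,\beta_s)$ to successive grid levels until one is not rejected. On an exit, return that level. On an acceptance, return the level if $s=s_*$. Otherwise make it the anchor of this half, which becomes live at the next stage. A half with no accepted level is discarded.

*Budget.* Put $B=C_1R(K\varepsilon)^\kappa$, with $C_1$ from Proposition 2. Write $y(t)$ for the level posted at time $t$ of the search. Abort and return nothing if the elapsed time reaches $B/\delta$, or if either
$$\text{sales}-\int y(t)\,dt\qquad\text{or}\qquad\text{revenue}-\int p(y(t))\,y(t)\,dt\tag{7}$$
reaches $B$ in absolute value.

The pricing policy keeps a set $P$ of *offers* $(p,y)$, initially $\{(1,0)\}$. An offer is *sound* if $y\le\Lambda(p)$. Put
$$\psi_P(\mu)=\max_{(p,y)\in P}\{\mu x+(p-\mu)y\},\qquad V_P=\min_{0\le\mu\le1}\psi_P(\mu).$$

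**ALGORITHM $\pi$.**

*Step 1. Learning.* Put $\varepsilon_a=2^a\varepsilon$, and let $a_0$ be the largest integer with $\varepsilon_{a_0}\le1$. In each round $a=a_0,\dots,0$, make three *attempts*. An attempt fixes $\theta=V_P+2\varepsilon_a$, and repeats the following *pass* while $V_P<\theta-\varepsilon_a$.

(a) Let $M=\{\mu\in[0,1]:\psi_P(\mu)\le\theta\}$. This interval has length $\rho$ and midpoint $\mu_0$. Put $z=\theta+\varepsilon_a-\mu_0x$, and let $p(y)=\mu_0+z/y$ for $z/(1-\mu_0)\le y\le1$.

(b) Divide these levels into bands. Band 0 has $|y-x|\le\varepsilon_a/\rho$. For each $k\ge1$ with $2^{k-1}\varepsilon_a<\rho$, there is a band of index $k$ on each side of $x$, with $2^{k-1}\varepsilon_a/\rho\le|y-x|\le2^k\varepsilon_a/\rho$.

(c) Let $K$ be the least power of two exceeding $64/\rho$. On each nonempty band of index $k$, run Search $\lceil2\log_2(2\rho/\varepsilon)\rceil$ times, with $\delta=2^k\varepsilon_a/32$. As soon as a level $y$ is returned, add $(p(y),(y-4\delta)^+)$ to $P$ and end the pass. If nothing is returned, end the attempt.

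*Step 2. Pricing.* Split the remaining time into lengths $t_o$, one for each offer $o=(p_o,y_o)$. Choose them to maximize $\sum t_op_oy_o$, subject to $\sum t_oy_o$ being at most the remaining inventory. Take a basic solution, which uses at most two offers. Post $p_o$ for time $t_o$, switching to $p_\infty$ once $\lfloor t_oy_o\rfloor$ units have been sold.

When $\Gamma=1$, the algorithm uses only record S.

## 4 Results on Estimation

### 4.1 Accuracy and Cost of the Gauges

**Proposition 1** *Suppose that (6) holds and that $|D(y_j)|\le8\delta$ for every anchor. Then w.o.p. each gauge produced by Method G is valid at all grid levels of its window. Let $h_j$ be the final scale of window $j$. Both the expected cost of the method and $G\,\mathbb E\sum_jh_j$ are $\lesssim R(K\varepsilon)^\kappa$.*

*Proof of Proposition 1.* We have $\sqrt{mK/\Gamma'}\lesssim R(K\varepsilon)^\kappa$. Indeed, the left side equals $R\sqrt{K\varepsilon}$ if $\Gamma'=\Gamma$. Otherwise $K\varepsilon<1/\log^2n$, and it is at most $R(K\varepsilon)^{1/4}$. It therefore suffices to prove bounds of order $\sqrt{mK/\Gamma'}$, up to negligible terms.

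The survey costs $O(\delta\tau\lceil K/G\rceil)=O(\sqrt{mK/\Gamma'}+G\sqrt m)$. Step 2 of the method costs at most $9L/\delta$, which is negligible. By Poisson tail bounds, w.o.p.
$$|b_j-\nu(S_j)|\le\delta/200\ \text{ for all live }j,\qquad |\hat\lambda/\lambda-1|\le\delta/200.$$

*Step 1. The gauge (4).* Every member of $S_j$ accepts every price in $W_j$. So for $y\in W_j$, the error in the first condition of (3) is at most $\delta/200$. Also
$$\nu(\omega^2;\mathcal B)=F(y)-\nu(S_j)\le D(y)^++y_j-b_j+(G+1)\delta\le h\sigma.$$
Thus (4) is valid throughout $W_j$. Its scale is at most $u_j/\delta+2G$, where $u_j=F(y_j)-\nu(S_j)$.

Let $\phi=1-\exp(-\lambda\tau/m)$ be the probability that a given customer visits in a given slot. Fix a customer who accepts some anchor, and let $j^\circ$ be the largest live index whose anchor she accepts. Let $l^\circ$ be the last slot in $[j_1,j^\circ]$ in which she visits, or $j_1$ if there is none. She belongs to $S_j$ for every live $j<[l^\circ]$. Hence she contributes to $u_j$ only if $j=[l^\circ]$ or $l^\circ<j\le j^\circ$. Since $\mathbb E(j^\circ-l^\circ)\le1/\phi$, we obtain
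$$\mathbb E\sum_{j\text{ live}}u_j\le1+\frac1\phi,\qquad \mathbb E\sum_{j\text{ live, not regular}}u_j\le2+\frac1{d_0\phi}.$$
The second bound holds because non-regular live indices are more than $d_0$ apart.

Now $1/\phi\le1+m/(\lambda\tau)$ and $Gm/(\delta\tau)=\sqrt{mK\Gamma'}$. Up to negligible terms, the scales in (4) therefore satisfy
$$G\,\mathbb E\sum_{\text{live}}h\lesssim\sqrt{mK\Gamma'},\qquad G\,\mathbb E\sum_{\text{not regular}}h\lesssim\sqrt{mK\Gamma'}/d_0.\tag{8}$$
This finishes the case $\Gamma'=1$.

*Step 2. Preparations when $\Gamma'=\log n$.* By (2), (6) and $K\ge1/(\varepsilon\log^2n)$, we have $\delta\to0$ and $d_1\le K/G$. In particular, all slots used in (5) exist. Moreover $\tau/m\le(\log n)^{O(1)}n^{-\gamma/2}$. Consequently
$$\phi\asymp\tau/m,\qquad H\asymp\log n,\qquad d_1\phi H\le1.$$
The function $1-\exp(-t)$ is concave and vanishes at zero. So the relative error of $\hat\phi$ is at most that of $\hat\lambda$, and $|\phi/\hat\phi-1|\le\delta/100$.

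At an anchor, $\sigma\le9\delta$. Lemma 1, with $\eta=1/4000$ and $u=L/400$, then gives $|\hat F(y_j)-F(y_j)|\le\delta/100$ w.o.p. These evaluations cost at most $9L\sum h$, with $h$ from (4). Since $G\ge L\log n$, (8) bounds their expected cost as required. It also bounds the scales of the non-regular windows as required.

*Step 3. The gauge (5).* Fix a regular $j$ and a grid level $y\in W_j$. For $d_0\le d\le d_1$ we have $j<[j+d]\le j+d$. Let $E_d$ be the set of customers who accept $p(y)$ but refuse $p(y_{[j+d]})$. These sets increase with $d$, and
$$\nu(E_d)=F(y)-F(y_{[j+d]})\le D(y)^++2dG\delta.$$

Let $\omega^\circ$ be the weights in (5) with $\phi$ in place of $\hat\phi$, and put $h^\circ=G/(\phi H)$. Given the history before the survey, the $\omega_i^\circ$ are independent and lie in $[0,1/\phi]\subset[0,h^\circ]$. Visits in different slots are independent, so
$$\mathbb E\,\nu(\omega^\circ;\mathcal B)=F(y)-\sum_d\frac{F(y_{[j+d]})}{Hd},$$
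$$\mathbb E\,\nu\big((\omega^\circ)^2;\mathcal B\big)\le\sum_d\frac{\nu(E_d)}{\phi H^2d^2}+\nu(E_{d_1})\le4h^\circ\sigma.\tag{9}$$

By Bernstein's inequality, $\nu(\omega^\circ;\mathcal B)$ is within $\sigma/100$ of its mean and $\nu((\omega^\circ)^2;\mathcal B)\le8h^\circ\sigma$, except with probability $3\exp(-\Omega(m\sigma/h^\circ))$. Both statements hold w.o.p., because
$$m\delta/h^\circ\gtrsim\delta\tau H/G\gtrsim\sqrt{m/K}\gtrsim n^{\gamma/2}.$$
Replacing $\phi$ by $\hat\phi$ changes the first sum by at most $\delta/50$. Using $\hat F$ in the offset adds an error of at most $\delta/100$. All three conditions in (3) follow.

Finally, there are at most $2K/G$ regular windows, so
$$G\sum_{\text{regular}}h_j\lesssim\frac{KGm}{\tau\log n}=K\delta\sqrt{mK/\log n}\le8\sqrt{mK/\log n}.\qquad\square$$

*Remark 1.* The gain from refusals appears in (9). A comparison with a price $d$ windows away has variance proportional to $d$. The total precision is therefore a harmonic sum, of order $\log n$.

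### 4.2 Finding a Level Whose Target Is Met

**Proposition 2** *There is a constant $C_1$ for which Search has the following properties under (6).*

*(a) W.o.p., any returned level satisfies $F(y)\ge y-4\delta$.*

*(b) If $F(y^\circ)\ge y^\circ$ for some $y^\circ\in J$, then a level is returned with probability at least $1/2$.*

*(c) The search always lasts at most $B/\delta$, and both quantities in (7) are at most $2B$ in absolute value.*

*Proof of Proposition 2.* Part (c) follows from the budget rule. For the other parts, first ignore that rule.

By Lemma 2(a), w.o.p. an anchor accepted at stage $s-1$ has $|D|\le4\delta_{s-1}=8\delta_s$. Proposition 1 therefore applies at each stage, by induction. Part (a) now follows from Lemma 2(a).

Consider the least grid level $y\ge y^\circ$ at stage $s$. It lies in the same half-window as $y^\circ$, and $D(y)\ge-\delta_s$ because $F$ is nondecreasing. That half is discarded only if $y$ is rejected. By Lemma 2(b), the search returns nothing with probability at most
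$$\sum_s2\exp(-\beta_s/20)+o(1)\le1/6+o(1).$$

Next consider the trials in a half-window of scale $h$. By Lemma 2(c), those with $D<-2.5\delta_s$ have total expected cost $O(\beta_sGh)$. By Lemma 2(d), the expected number of other trials is at most $2L$, and each has expected cost at most $4Lh$. Since $G=2L^2$, the total is $O(\beta_sGh)$.

Stage 0 has negligible cost. By Proposition 1, the expected cost of the search is therefore
$$\lesssim\sum_s\beta_sR(2^s\varepsilon)^\kappa\lesssim R(K\varepsilon)^\kappa.$$
Choose $C_1$ so that this expectation is at most $B/16$. The cost is then below $B/2$ with probability at least $7/8-o(1)$.

The elapsed time is at most the cost divided by $\delta$. Each quantity in (7) is a drift, bounded by the cost, plus a martingale with variance rate at most one. By Doob's inequality and (2), such a martingale reaches $B/2$ in absolute value before time $B/\delta$ with probability at most $4/(B\delta)=o(1)$. So the budget rule intervenes with probability at most $1/8+o(1)$, and (b) follows. $\square$

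## 5 Results on Pricing

### 5.1 Regret Upper Bounds

**Theorem 1** *Under Assumption 1, Algorithm $\pi$ has regret $\lesssim(mn/\Gamma)^{1/3}$. Hence*
$$\mathcal R_{\rm S^+}\le\mathcal R_{\rm S}\lesssim(mn)^{1/3},\qquad \mathcal R_{\rm AS}\lesssim(mn/\log n)^{1/3}.$$

*Proof of Theorem 1.*

*Step 1. One pass.* The function $\psi_P$ is convex and 1-Lipschitz, and its minimum is below $\theta-\varepsilon_a$. Therefore $\rho\ge\varepsilon_a$, and
$$|\mu-\mu_0|/\rho\le\tfrac12+(\psi_P(\mu)-\theta)^+/\varepsilon_a\qquad(0\le\mu\le1).\tag{10}$$
Also $z\ge\varepsilon_a$, since $\mu_0x\le\psi_P(\mu_0)\le\theta$. Every search in the pass satisfies (6), and $|y-x|\le32\delta/\rho$ on its band. The price map satisfies
$$\mu x+(p(y)-\mu)y=\theta+\varepsilon_a+(\mu_0-\mu)(y-x).\tag{11}$$

A new offer contributes to $\psi_P$ a line that is at most $4\delta$ below (11). On band 0 we have $4\delta<\varepsilon_a$, and on the other bands $4\delta\le\rho|y-x|/4$. So the new line exceeds $\theta$ on an outer quarter of $M$. Within an attempt, each value of $\rho$ is thus at most $3/4$ of the previous one.

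*Step 2. Total budget.* A pass contains $O((1+\log(\rho/\varepsilon))^2)$ searches, each with budget $\lesssim R(\varepsilon/\rho)^\kappa$. By Step 1, the budgets in round $a$ sum to at most a deterministic number
$$B_a\lesssim R\,(a+1)^22^{-\kappa a}.$$
A search lasts at most $32B/\varepsilon_a$. The total learning time $t_L$ is therefore at most
$$32\sum_aB_a/\varepsilon_a\lesssim R/\varepsilon=C_0^{-3/2}n.$$
Choose $C_0$ so that $32\sum_aB_a/\varepsilon_a\le nx/4$. Learning then sells at most $t_L+2\sum_aB_a\le nx/2$ units, so it causes no stock-out.

*Step 3. Accuracy.* Let $\Delta_a=(V-V_P)^+$ at the start of round $a$, and let $\Delta_{-1}$ be the final value. Call a pass a *miss* if $V\ge\theta+\varepsilon_a$ but nothing is returned.

If $V\ge\theta+\varepsilon_a$, then (1) gives a price $p$ with $(p-\mu_0)\Lambda(p)\ge z$. The level $y^\circ=z/(p-\mu_0)$ lies in a band and satisfies $F(y^\circ)\ge y^\circ$. By Proposition 2(b), the pass is a miss with probability at most $(\varepsilon/\rho)^2$. Round $a$ therefore contains a miss with probability $O(4^{-a})$.

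Suppose that $\Delta_a\le6\varepsilon_a$, as is true for $a=a_0$, and that round $a$ has no miss. If an attempt ends because nothing is returned, then $V<V_P+3\varepsilon_a$. Otherwise the three attempts raise $V_P$ by at least $3\varepsilon_a$. In both cases $\Delta_{a-1}\le3\varepsilon_a=6\varepsilon_{a-1}$. Since $V_P$ never decreases, considering the first round with a miss gives
$$\mathbb E\Delta_a\le6\varepsilon_a+\sum_{a'>a}6\varepsilon_{a'}\,O(4^{-a'})\lesssim\varepsilon_a\qquad(a\ge-1).\tag{12}$$

*Step 4. Revenue.* W.o.p. all offers are sound, and we work on this event. Let $\psi_f$ and $V_f$ be the final values of $\psi_P$ and $V_P$. Then $V_f\le V$. Put $u(\mu)=\psi_f(\mu)-V_f\ge0$.

For a search of duration $t$ and budget $B$ in round $a$, define
$$Y(\mu)=\text{revenue}-\mu(\text{sales}-xt).$$
Proposition 2(c) and (11) give $Y(\mu)\ge t\theta-32B|\mu-\mu_0|/\rho-4B$. We also have $\theta\ge V-\Delta_a$, and hence $(\psi_P(\mu)-\theta)^+\le u(\mu)+\Delta_a$. By (10),
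$$Y(\mu)\ge tV-20B-64B\Delta_a/\varepsilon_a-32Bu(\mu)/\varepsilon_a.\tag{13}$$

By linear programming duality, the learning revenue plus the value of the final linear program equals
$$\min_{0\le\mu\le1}\Big\{\sum_{\text{searches}}Y(\mu)+(n-t_L)\psi_f(\mu)\Big\}.$$
Multipliers above one are unnecessary because prices are at most one. Insert (13). By Step 2, the coefficient of $u(\mu)$ is nonnegative. The minimum is therefore at least
$$nV-n\Delta_{-1}-\sum_aB_a(20+64\Delta_a/\varepsilon_a).$$

In the pricing phase, a sound offer sells at least $t_oy_o-\sqrt n-1$ units in expectation. By (1) and (12), the regret is $\lesssim n\varepsilon+R+\sqrt n\lesssim n\varepsilon$. $\square$

### 5.2 Regret Lower Bounds

**Theorem 2** *Under Assumption 1, and even if $\lambda=1$ is known,*
$$\mathcal R_{\rm N}\gtrsim n^{2/3},\qquad \mathcal R_{\rm S^+}\gtrsim(mn)^{1/3},\qquad \mathcal R_{\rm AS}\gtrsim(mn/\log n)^{1/3}.$$

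*Proof of Theorem 2.* Take $\lambda=1$ and fix a policy. We first treat S⁺ and AS.

*Step 1. The instances.* Put $\ell=\lceil100n/m\rceil$. Let $K_0$ be the least multiple of four for which
$$K:=\ell K_0\ge C_2(n^2\Gamma/m)^{1/3},$$
where $C_2$ is a large constant. Assumption 1 implies that $K_0\to\infty$, so $K$ is at most twice the right side. Put
$$k=\Big\lfloor\frac{xm}{4K}\Big\rfloor,\qquad \alpha=\frac km\asymp\frac1K,\qquad p_l=\frac K{2K+1-l}\quad(1\le l\le K+1).$$

Split $\{1,\dots,K\}$ into $\ell$ blocks of $K_0$ consecutive indices. Under the prior $\mathbb P_0$, each block has its own $kK_0$ customers, whose valuations are independent and uniform on the prices of the block. Another $kK$ customers have valuation one, and the rest have valuation zero. Then $p_l\,\mathbb E_0q(p_l)=\alpha K$ for every $l$. Also $q(p)\le x/2$ for $p>0$, so $J^D=n\max_ppq(p)$.

Call $j$ *central* if it lies in the middle half of its block. For central $j$, define $\mathbb P_j$ by changing the probabilities of $p_{j-1}$ and $p_j$ in that block to $1/(2K_0)$ and $3/(2K_0)$. This raises the mean of $q(p_j)$ by $\alpha/2$ and leaves the other means unchanged.

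Only one block affects the random part of $q(p_l)$. By Hoeffding's inequality, $q(p_l)$ deviates from its mean by more than $\alpha/16$ with probability at most $2\exp(-k/(128K_0))$. Here $k/K_0\gtrsim n/K^2\ge n^{\gamma/2}$.

Say that the policy *tests $l$* while its price is in $(p_{l-1},p_l]$, where $p_0=0$. Let $T_l$ be the time spent testing $l$, taken as zero unless $1\le l\le K$. With $\mathbb P_j$-probability $1-o(1)$, every price that does not test $j$ loses revenue at rate at least $\alpha/8$. The average regret under $\mathbb P_j$ is therefore at least
$$\frac{\alpha n}{16}\big(\mathbb P_j(T_j\le n/2)-o(1)\big).\tag{14}$$

*Step 2. A lightly explored price.* Put $N=n/K$. Let $\zeta_j$ be the first time at which, for some integer $d\ge0$, the total time spent testing $j-d,\dots,j+d$ reaches $16(2d+1)N$. Put $\zeta_j=n$ if this never happens.

Each $j$ with $\zeta_j<n$ is the center of an interval of indices with average testing time at least $16N$. Select disjoint such intervals greedily, longest first. Their threefold enlargements cover all these $j$. So there are at most $3n/(16N)=3K/16$ of them.

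There are $K/2$ central indices. Hence some central $j$ has $\mathbb P_0(\zeta_j=n)\ge5/8$. By Lemma 3, $\mathbb P_j(\zeta_j=n)\ge1/8$. On this event $T_j\le16N\le n/2$, so (14) is $\gtrsim n/K\gtrsim(mn/\Gamma)^{1/3}$.

*Step 3. Anonymous data.* Take $K=\lceil C_2n^{1/3}\rceil$, with $k,\alpha,p_l$ defined as above. Under $\mathbb P_0$, now place exactly $k$ customers at each of $p_1,\dots,p_K$. Under $\mathbb P_j$, move those at $p_{j-1}$ to $p_j$.

Choose $j\ge2$ with $\mathbb E_0T_j\le n/(K-1)$. The intensities of sales and of non-purchases change only while $j$ is tested. They then change by $\alpha$ and are bounded away from zero. The Kullback–Leibler divergence between the records is thus $\lesssim\alpha^2\mathbb E_0T_j\lesssim C_2^{-3}$.

For large $C_2$, Markov's and Pinsker's inequalities give $\mathbb P_j(T_j\le n/2)\ge1/2$. Prices that do not test $j$ lose revenue at rate at least $\alpha/2$. The regret is therefore $\gtrsim\alpha n\gtrsim n^{2/3}$. $\square$

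### 5.3 Unequal and Time-Varying Visit Rates

Equal visit rates were used to obtain the exact logarithmic factor. The exponent does not require them.

**Theorem 3** *Let $1\le m\le n$ be known, let the valuations be fixed in $[0,1]$, and let the seller have record AS. In each of the following settings, some policy has expected regret $O(\sqrt{n\log n}+(mn\log^2n)^{1/3})$.*

*(a) The visits form an arbitrary sequence, fixed in advance, of length at most $n$. Inventory is unlimited, and the benchmark is the best fixed price in hindsight.*

*(b) Customers visit according to independent Poisson processes whose unknown rates sum to at most one. Inventory is $nx$, and the benchmark is $J^D$, where $\Lambda(p)$ is the total rate of customers with $v_i\ge p$.*

*Proof of Theorem 3.* Use the prices $1/K,2/K,\dots,1,p_\infty$. Index visits by $t$, and let $i_t$ be the visitor. Define the reward $g_t(p)=(p-\mu_t)\mathbb 1[v_{i_t}\ge p]$, with $g_t(p_\infty)=0$.

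In (a), put $\mu_t=0$. In (b), let $\mu_t$ be the value just before the visit of a process $\mu$ confined to $[0,1]$. This process starts at zero, falls at rate $x/\sqrt n$, and rises by $1/\sqrt n$ at each sale. For now, ignore stock-outs.

*Step 1. Estimating rewards.* Once $i_t$ is revealed, predict her responses from a median of the values of $\lfloor Kv_{i_t}\rfloor$ consistent with her earlier visits. Let $f_t$ be the predicted reward vector. A wrong prediction at the posted price at least halves her set of consistent values. So there are at most $m\log_2(K+1)$ wrong predictions in all.

The price $p_t$ is drawn from a distribution $w_t$ immediately after the previous visit. Put
$$\hat g_t=f_t+r_t,\qquad r_t(p)=\mathbb 1[p=p_t]\,\frac{g_t(p)-f_t(p)}{w_t(p)}.$$
Given the visit sequence and the earlier prices, $\hat g_t$ is unbiased for $g_t$.

*Step 2. Choosing prices.* Let $w_t$ maximize $\langle\sum_{s<t}\hat g_s,w\rangle-\Phi(w)$ over distributions $w$, where
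$$\Phi(w)=\frac1{\eta_1}\sum_pw(p)\log w(p)-\frac1{\eta_2}\sum_p\log w(p),\qquad \eta_1\le1,\quad\eta_2\le\tfrac12.$$
Write $D_\Phi$ for the Bregman divergence. The standard bound for this rule (Lattimore and Szepesvári 2020, Chapter 28) states that, for every distribution $w$,
$$\sum_t\langle\hat g_t,w-w_t\rangle\le\Phi(w)-\min\Phi+\sum_t\big[\langle\hat g_t,w_{t+1}-w_t\rangle-D_\Phi(w_{t+1},w_t)\big].$$

In the bracket, pair $f_t$ with the first part of $\Phi$ and $r_t$ with the second. Maximize each pair separately over positive vectors. We have $\exp(s)-1-s\le s^2$ for $|s|\le1$, and $-s-\log(1-s)\le s^2$ for $|s|\le1/2$. The bracket is therefore at most $\eta_1+\eta_2\mathbb 1[\text{wrong prediction}]$.

Given a fixed distribution $w^*$, let $w$ mix it with the uniform distribution, the latter having weight $1/n$. Then
$$\mathbb E\sum_t\big(\langle g_t,w^*\rangle-g_t(p_t)\big)=O\Big(\frac{\log(K+1)}{\eta_1}+\eta_1n+\frac{K\log n}{\eta_2}+\eta_2m\log(K+1)\Big).\tag{15}$$
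Take $\eta_1=\sqrt{\log n/n}$, $\eta_2=\frac12\min\{1,\sqrt{K/m}\}$, and
$$K=\Big\lceil\min\big\{\sqrt{n/\log n},\ (n^2/(m\log^2n))^{1/3}\big\}\Big\rceil.$$
Both (15) and $n/K$ then have the claimed order. Rounding the best fixed price down proves (a).

*Step 3. Inventory.* Take a feasible path of the relaxation and round its prices down. Replace enough of the time by $p_\infty$ to restore the original consumption. Prices below $1/K$ are replaced by $p_\infty$ entirely. This loses at most $n/K$. Let $w^*$ be the resulting distribution of prices over time. Since $\mu_t$ is predictable, $\mathbb E\sum_t\langle g_t,w^*\rangle$ is at least the value of the path minus $n/K+x\,\mathbb E\int_0^n\mu$.

Let $S$ be the number of sales. For $\mu^\circ\in\{0,1\}$, the quantity $\sqrt n(\mu-\mu^\circ)^2/2$ has derivative at most $-x(\mu-\mu^\circ)$ between sales. It rises by at most $\mu-\mu^\circ+1/(2\sqrt n)$ at a sale. Hence
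$$\sum_{\text{sales}}\mu_t-x\int_0^n\mu\ \ge\ (S-nx)^+-\frac{\sqrt n}2-\frac S{2\sqrt n}.$$
Revenue equals $\sum_tg_t(p_t)+\sum_{\text{sales}}\mu_t$. Stopping at stock-out forfeits at most $(S-nx)^++1$, and $\mathbb ES\le n$. Together with (15), these bounds prove (b). $\square$

## 6 Conclusion

For loyal customers with fixed valuations and equal visit rates, the value of arrival data depends on whether visits can be linked. In the range of Assumption 1, recognizing buyers gives regret of order $(mn)^{1/3}$. Counting the other visitors leaves this order unchanged, while recognizing them divides it by $(\log n)^{1/3}$.

These are worst-case results over all valuations. They do not claim a better rate for smooth concave demand, where anonymous sales already give the exponent $1/2$. The exact logarithmic factor under unequal visit rates remains open. So do the rates when valuations fluctuate between visits or customers act strategically.

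## 7 Proofs

### 7.1 Results Supporting Section 4

**Lemma 1** *Post a level at which a gauge is valid. Let $Z_t$ be the weighted sale count up to time $t$, minus its mean. For $0<\eta\le1$ and $u>0$,*
$$\mathbb P\big(|Z_t|\ge\eta\sigma t+uh\text{ for some }t\big)\le2\exp(-\eta u).$$

*Proof of Lemma 1.* The process $Z$ is a centered compound Poisson process. Its jumps lie in $[0,h]$, and its variance rate is at most $h\sigma$. Since $\exp(s)-1-s\le s^2$ for $|s|\le1$, both processes $\exp(\pm\eta Z_t/h-\eta^2\sigma t/h)$ are supermartingales. Apply the maximal inequality to each. $\square$

**Lemma 2** *Run Method T with a gauge valid at $y$, and write $D=D(y)$.*

*(a) W.o.p., an exit implies $D>0$, and an acceptance implies $|D|\le4\delta$.*

*(b) If $D\ge-\delta$, the probability of rejection is at most $2\exp(-\beta/20)$.*

*(c) If $D<-2.5\delta$, the expected cost is at most $8(\beta+1)h$.*

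*(d) If $D\ge-2.5\delta$, the expected cost is at most $4Lh$, and the probability of non-rejection is at least $1/(2L)$.*

*Proof of Lemma 2.* By (3) and Lemma 1, with probability at least $1-2\exp(-u/20)$,
$$|X_t-Dt|<\sigma t/10+uh\quad\text{for all }t.\tag{16}$$

(a) Take $u=L/10$. If $D\le0$, then (16) excludes an exit. On acceptance we have $Lh=\delta t$, so $-3\delta\le X_t/t\le2\delta$. Also $|X_t/t-D|\le\delta/5+D^+/10$. Hence $|D|\le4\delta$.

(b) Take $u=\beta$. Then $X_t>-1.1\delta t-\beta h$ for all $t$, which excludes rejection.

(c) Let $T$ be the duration. The drift of $X_t+2\delta t$ is at most $D+2.05\delta\le-(\delta+|D|)/8$. There are no downward jumps, so $X_T+2\delta T\ge-Qh$. Optional stopping gives
$$(\delta+|D|)\,\mathbb ET\le8h\,\mathbb EQ\le8(\beta+1)h.$$

(d) If $D\le3\delta$, the cost is at most $4\delta\cdot Lh/\delta$. If $D>3\delta$, the drift of $X_t-\delta t$ is at least $(\delta+D)/3$, and $X_T-\delta T\le(L+1)h$. Optional stopping again bounds the expected cost by $4Lh$.

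Finally, suppose that $Q=L$ and that (16) holds with $u=L/10$. Then $X_t>-2.6\delta t-Lh/10$. Rejection would require $t>1.5Lh/\delta$, which is impossible. $\square$

### 7.2 Result Supporting Section 5.2

**Lemma 3** *In the proof of Theorem 2, let $j$ be central, and let the record be S⁺ or AS. If $C_2$ is large enough, the laws under $\mathbb P_0$ and $\mathbb P_j$ of the record stopped at $\zeta_j$ have total variation distance at most $1/2$.*

*Proof of Lemma 3.* Add to the record the policy's randomization and all valuations outside the block of $j$. This cannot decrease the distance. All visits and testing times below are counted up to $\zeta_j$. The construction gives
$$K_0N/m\le1/100,\qquad 1/K_0\le101N/m,\qquad k(N/m)^2\le n^2/(mK^3).\tag{17}$$

*Step 1. A divergence bound for AS and S.* For these two records, the likelihood of the valuations factorizes over customers, even though prices are adaptive. For AS, the factor of customer $i$ is the indicator that $v_i$ agrees with her responses. For S, it is
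$$\mathbb 1[v_i\ge\text{every price she paid}]\ \exp\Big(-\frac1m\int_0^{\zeta_j}\mathbb 1[p_t\le v_i]\,dt\Big).\tag{18}$$

Let $w_i(l)$ be the posterior probability under $\mathbb P_0$ that $v_i=p_l$. The likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ is $\prod_i(1+U_i)$, taken over the customers of the block, where
$$U_i=\tfrac12\big(w_i(j)-w_i(j-1)\big).$$
We have $\mathbb E_0U_i=0$ and $|U_i|\le1/2$. Using $-\log(1+u)\le-u+u^2$ on this range, and then the definition of the posterior,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\sum_i\mathbb E_0U_i^2\le\frac12\sum_i\mathbb E_0\big[|U_i|\,\mathbb 1[v_i\in\{p_{j-1},p_j\}]\big].\tag{19}$$
The expected number of customers with these two valuations is $2k$. In the next two steps, we condition on all valuations and fix one such customer.

*Step 2. Record AS.* Her posterior is uniform on an interval $I$ of indices. Unless she visited during a test of $j$, we have $U_i=0$. Such a visit has probability at most $16N/m$. If it occurs, then
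$$|U_i|\le\frac1{|I|}\le\frac4{K_0}+\sum_{1\le d<K_0/4}\frac{\mathbb 1[|I|\le d]}{d(d+1)}.$$
In that case one end of $I$ lies at $j-1$ or $j$. Since $j$ is central, $|I|\le d<K_0/4$ requires another visit, during a test of some $l$ with $1\le|l-j|\le d$.

Consider two predictable sets of times whose lengths are always at most $t_1$ and $t_2$. By the compensation formula, the expected number of pairs consisting of a visit in the first set and a later visit in the second is at most $t_1t_2/m^2$. The two visits above, in either order, therefore have probability at most $2(16N)(48dN)/m^2$.

Summing over $d$ and using (17) gives $\mathbb E|U_i|\lesssim(N/m)^2\log n$. By (19), the divergence is $\lesssim n^2\log n/(mK^3)\le C_2^{-3}$. Pinsker's inequality finishes this case.

*Step 3. Record S.* By (17) and the definition of $\zeta_j$, the exponential in (18) varies by a bounded factor over the indices $j-1,\dots,j+K_0/4$. The indicator in (18) is nondecreasing in $v_i$. Hence $w_i(j-1)$ and $w_i(j)$ are both $O(1/K_0)$.

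With probability at most $16N/m$, she visited during a test of $j$, and we use $|U_i|\lesssim1/K_0$. Otherwise the indicator in (18) is the same at $p_{j-1}$ and $p_j$. Then
$$|U_i|\le w_i(j-1)\,T_j/m\lesssim N/(mK_0).$$
So $\mathbb E|U_i|\lesssim(N/m)^2$, and the divergence is $\lesssim n^2/(mK^3)\le C_2^{-3}$.

*Step 4. Record S⁺.* The additional data form a point process of intensity $1-q(p_t)$. Define $\tilde q$ from $q$ by replacing the contribution of the block of $j$ with its $\mathbb P_0$-mean. Consider an auxiliary experiment in which the same policy receives a point process of intensity $1-\tilde q(p_t)$ instead. That process can be generated from the revealed valuations and independent randomness. Step 3 therefore applies to the auxiliary experiment.

Given the valuations, the divergence of the real experiment from the auxiliary one is at most
$$2\,\mathbb E\int_0^{\zeta_j}\big(q(p_t)-\tilde q(p_t)\big)^2dt.$$
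Here we used $a\log(a/b)-a+b\le(a-b)^2/b$, and $1-\tilde q\ge1/2$ at positive prices. At price zero both intensities vanish.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that an empirical distribution function of $r$ independent draws has uniform error above $t$ with probability at most $2\exp(-2rt^2)$. Under either prior, it gives
$$\mathbb E\sup_p\big(q(p)-\tilde q(p)-\mathbb E[q(p)-\tilde q(p)]\big)^2\le\frac{kK_0}{m^2}\le\frac1{400n}.$$
The mean $\mathbb E[q-\tilde q]$ is zero, except under $\mathbb P_j$ at prices that test $j$, where it is $\alpha/2$. The averaged divergence is therefore at most $1/100+16\alpha^2N\le1/100+C_2^{-3}$.

By Pinsker's inequality and the triangle inequality, the required distance is at most $2\sqrt{1/200}+O(C_2^{-3/2})$. This is below $1/2$ for large $C_2$. $\square$
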